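# Generic slowness of the bilinear Schrödinger equation with a subquadratic trap and a localized control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mason and Sigalotti proved that the bilinear Schrödinger equation is approximately controllable for a generic uncontrolled potential $V$, in the $L^\infty$ topology, when the controlled potential $W$ is fixed and non-constant. We show that no polynomial bound on the cost of control can be added to their theorem. Suppose that $V$ grows on $\mathbf R^d$ between two positive powers of $|x|$ with exponents smaller than $2$, and that $W$ decays like a stretched exponential. Then, for generic $V$ and infinitely many $n$, the $L^1$ norm of a control reaching the $n$-th eigenstate from the ground state is at least $\exp(n^{s})$, for some $s>0$. For $d=1$, $V\in|x|^a+L^\infty$ and $W$ compactly supported, we determine the generic growth: the sharp exponent is $s=(2-a)/(2+a)$ if $a<2$, and the cost is at most polynomial if $a\ge2$. The proofs use Ekeland's variational principle and a lower bound for products of solutions of an elliptic equation.

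## 1 Introduction

Our object of study is the control system

$$i\partial_t\psi=(-\Delta+V(x)+u(t)W(x))\psi,\qquad x\in\mathbf R^d,\quad u(t)\in U\subset\mathbf R,\tag{1}$$

with real potentials, $W$ bounded and $V$ tending to $+\infty$ at infinity.

Spectral conditions for the approximate controllability of (1) were given in [4] and weakened in [2]. Mason and Sigalotti [13] showed that they hold generically. In particular, if $W$ is non-constant and absolutely continuous, they hold for a residual set of potentials $V$ in the $L^\infty$ topology. Related results on bounded domains can be found in [15, 17].

These theorems do not say what the control costs. A transition between two eigenstates can be estimated from below [4] and from above [2] in terms of the eigenfunctions. A positive minimal time for dipolar controls was found in [1], and control times of large random finite-dimensional systems are studied in [5]. We know of no result on the growth, for generic $V$, of the $L^1$ norm $\mathcal C_n$ needed to reach the $n$-th level from the ground state. When $U$ is bounded, $\mathcal C_n$ also bounds the control time from below.

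We prove that the generic system is very slow when the trap is subquadratic and the control is localized.

- In every dimension, if $V$ grows between $|x|^b$ and $|x|^a$ with $0<b\le a<2$, then generically infinitely many eigenfunctions are stretched-exponentially small on large balls. Hence $\mathcal C_n$ is stretched-exponentially large along a subsequence, simultaneously for all $W$ with stretched-exponential decay (Theorem 3.1).
- For $d=1$, $V\in|x|^a+L^\infty$ with $a<2$, and $W$ compactly supported, a lower bound $\exp(cn^{(2-a)/(2+a)})$ holds along a subsequence on an *open* and dense set of potentials. This exponent and the threshold $a=2$ are both sharp (Theorem 4.1). Polynomial cost is therefore not even a dense property, although it does occur (Remark 4.4).

The mechanism is Bragg reflection. A particle of energy $\lambda$ crosses the trap $|x|^a$ in a time of order $\lambda^{1/a-1/2}$, which diverges exactly when $a<2$. A suitable grating of amplitude $\varepsilon$ attenuates a wave exponentially in $\varepsilon$ times the crossing time. In one dimension this goes back to von Neumann and Wigner [19]. Known examples of exponentially long-lived states rely on classical trapping (see [7]), and Simon's generic results [18] concern the spectral type.

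To prove density we must build a grating on top of an *arbitrary* measurable potential in $\mathbf R^d$, whose waves are unknown. We do not write it down. Instead we minimize the leakage of a wave towards the origin, and we show that the logarithm of the leakage has a large gradient until the leakage is very small. Optimizing the lifetime of a resonance over a ball of $L^\infty$ is an idea of [9] and [16]. What we add is the lower bound on the gradient, obtained from a flux identity and from the propagation of smallness of Logunov and Malinnikova [12].

Section 2 fixes the setting and recalls the results we need. Section 3 treats arbitrary dimension and Section 4 dimension one. Section 5 lists what remains open.

## 2 Mathematical framework

### 2.1 Notations and definition of the cost

We write $B_r$ for the ball of radius $r$ centered at the origin, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\mathbf R^d)$. Positive constants $c,C$ may change from line to line.

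**Definition 2.1.** Let $0<b\le a$. A real measurable function $V$ is a *trap of type $(a,b)$* if, for some $C$,
$$C^{-1}|x|^b-C\le V(x)\le C(1+|x|)^a\quad\text{almost everywhere.}$$

For a trap $V_0$, let $X(V_0)=V_0+L^\infty(\mathbf R^d,\mathbf R)$ with the $L^\infty$ distance. This complete metric space is a connected component of the space of potentials used in [13]. A property is *generic* if it holds on a countable intersection of open and dense subsets.

The operators $H_V=-\Delta+V$, $V\in X(V_0)$, have a common domain $D\subset H^2_{\rm loc}$, compactly embedded in $L^2$. We denote their eigenvalues by $\lambda_1(V)<\lambda_2(V)\le\cdots$, and a real orthonormal eigenbasis by $(\phi_n)$. Adding a constant to $V$ does not affect our statements, so we assume $V\ge0$ when convenient.

**Definition 2.2.** For $n\ge2$, the *cost* $\mathcal C_n\in[0,+\infty]$ is the infimum of $\int_0^T|u|\,dt$ over all $T>0$ and all piecewise constant $u:[0,T]\to U$ such that the solution of (1) with $\psi(0)=\phi_1$ satisfies $|\langle\phi_n,\psi(T)\rangle|\ge1/2$.

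If $U\subset[-u_0,u_0]$, such a transition takes time at least $\mathcal C_n/u_0$.

### 2.2 Basic facts

As in [13], the pair $(V,W)$ is called *fit for control* if two conditions hold: the gaps $\lambda_{n+1}-\lambda_n$ are $\mathbf Q$-linearly independent, and the graph on $\mathbf N$ joining $j$ to $l$ when $\langle\phi_j,W\phi_l\rangle\ne0$ is connected.

**Theorem 2.3** ([13, Theorem 4.2], [2, Theorem 2.6 and Proposition 2.8]). *Let $V_0$ be a trap, $W\in L^\infty$, and $U\supset[0,u_0]$ with $u_0>0$.*

*(i) If $W$ is non-constant and absolutely continuous, then $(V,W)$ is fit for control for generic $V\in X(V_0)$.*

*(ii) If $(V,W)$ is fit for control, then (1) is approximately controllable. Moreover, if $j\ne l$ and $\langle\phi_j,W\phi_l\rangle\neq0$, then $\phi_j$ can be steered arbitrarily close to $\phi_l$, up to a phase, with $\|u\|_{L^1}\le 5\pi/(4|\langle\phi_j,W\phi_l\rangle|)$.*

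The derivative of $e^{i\lambda_nt}\langle\phi_n,\psi(t)\rangle$ has modulus at most $|u(t)|\,\|W\phi_n\|$. As observed in [4], this gives

$$\mathcal C_n\ge\frac1{2\|W\phi_n\|}.\tag{2}$$

Let $N(\Lambda)$ be the number of eigenvalues not exceeding $\Lambda$. For a trap of type $(a,b)$ and large $\Lambda$, Dirichlet–Neumann bracketing gives

$$c\Lambda^{d/2+d/a}\le N(\Lambda)\le C\Lambda^{d/2+d/b}.\tag{3}$$

**Lemma 2.4.** *Let $V\ge0$ be a trap of type $(a,b)$. For every large $L$, the operator $H_V$ has an eigenvalue $\lambda$ and a corresponding real normalized eigenfunction $\phi$ such that*
$$\|\phi\|^2_{L^2(B_L)}\le\tfrac12,\qquad \tfrac12\operatorname*{ess\,inf}_{|x|>L}V\le\lambda\le CL^a .$$

*Proof.* The heat kernel of $H_V$ is dominated by the free one. At time $1/\Lambda$ this gives $\sum_{\lambda_j\le\Lambda}\phi_j^2\le C\Lambda^{d/2}$. Hence
$$\sum_{\lambda_j\le\Lambda}\|\phi_j\|^2_{L^2(B_L)}\le CL^d\Lambda^{d/2}.$$
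By (3), the right-hand side is at most $N(\Lambda)/2$ if $\Lambda=C_0L^a$ with $C_0$ large. So one of the terms is at most $1/2$. The lower bound on $\lambda$ follows from $\lambda\ge\int V\phi^2$. ∎

## 3 The cost is generically superpolynomial in subquadratic traps

**Theorem 3.1.** *Let $d\ge1$ and let $V_0$ be a trap of type $(a,b)$ with $a<2$. There exists $\sigma=\sigma(a,b,d)>0$ such that, for generic $V\in X(V_0)$, there are infinitely many $n$ for which every normalized eigenfunction $\phi$ associated with $\lambda_n(V)$ satisfies*

$$\|\phi\|_{L^2(B_{n^\sigma})}<\exp(-n^\sigma).\tag{4}$$

*For such $V$ and $n$, every $U$, and every $W$ with $|W(x)|\le C\exp(-|x|^\beta)$ for some $\beta\in(0,1]$, one has $\mathcal C_n\ge c\exp(n^{\beta\sigma})$, with $c>0$ independent of $n$.*

Take for instance a Gaussian $W$ and $U=[0,1]$. By Theorem 2.3, the generic system is approximately controllable. By Theorem 3.1, no polynomial in $n$ bounds the time it needs to reach the $n$-th level.

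The proof requires two preliminary results. The first says that two real solutions of the same equation cannot have a large Wronskian unless they overlap.

**Lemma 3.2.** *There exist $\kappa,C>0$, depending only on $d$, with the following property. Let $Q$ be real with $|Q|\le1$, and let $y,z$ be bounded real solutions of $\Delta y=Qy$, $\Delta z=Qz$ in $B_1$. Then, for every $M\ge1$,*
$$|y\nabla z-z\nabla y|(0)\le CM^\kappa\int_{B_1}|yz|+e^{-M}\sup_{B_1}|y|\,\sup_{B_1}|z| .$$

*Proof.* We use the following case of [12, Theorem 2.1], which is elementary for $d=1$. Let $f$ solve a uniformly elliptic equation in divergence form with Lipschitz coefficients in $B_2$, and let $E\subset B_1$ have measure at least $|B_1|/4$. Then
$$\sup_{B_1}|f|\le C\big(\sup_E|f|\big)^\tau\big(\sup_{B_2}|f|\big)^{1-\tau},$$
where $C$ and $\tau\in(0,1)$ depend only on $d$ and on the ellipticity and Lipschitz constants.

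For a small $r_0=r_0(d)\le1$, a Neumann series for the Newtonian potential gives a solution $h$ of $\Delta h=Qh$ in $B_{r_0}$ with $1/2\le h\le2$ and $|\nabla h|\le1$. The quotient $y/h$ solves $\operatorname{div}(h^2\nabla(y/h))=0$. After rescaling, the inequality above therefore holds for $y$ on $B_\rho\subset B_{2\rho}$, uniformly in $\rho\le r_0/2$.

Let $J=|y\nabla z-z\nabla y|(0)$ and $S(\rho)=\sup_{B_\rho}|y|\,\sup_{B_\rho}|z|$. We may assume $J>e^{-M}S(1)$. In particular $S(\rho)>0$ for every $\rho$.

Set $A=(1-\tau)/\tau$. For a small $c>0$, the subset of $B_\rho$ on which
$$|y|<c\,\sup_{B_\rho}|y|\;\Big(\sup_{B_\rho}|y|\Big/\sup_{B_{2\rho}}|y|\Big)^A$$
has measure less than $|B_\rho|/4$, since otherwise we could take it as $E$ and obtain a contradiction. The same holds for $z$. Consequently

$$\int_{B_\rho}|yz|\ge c\rho^dS(\rho)\Big(\frac{S(\rho)}{S(2\rho)}\Big)^A,\qquad\rho\le r_0/2.\tag{5}$$

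The interior gradient estimate gives, moreover,

$$J\le CS(\rho)/\rho,\qquad\rho\le1.\tag{6}$$

Let $I=\lceil C_1(1+\log M)\rceil$. For $0\le i\le I$ set $\rho_i=2^{i-I}r_0$ and $s_i=\log(S(\rho_i)/S(\rho_0))$. By (6) and the assumption on $J$,
$$s_I\le M+I\log2+C.$$
Suppose that $s_i-A(s_{i+1}-s_i)\le-1$ for every $i<I$. Then $s_{i+1}+1\ge(1+1/A)(s_i+1)$, so $s_I+1\ge(1+1/A)^I$. This contradicts the previous bound if $C_1=C_1(d)$ is large.

Hence, for some $i<I$, we have $S(\rho_i)(S(\rho_i)/S(\rho_{i+1}))^A\ge S(\rho_0)/e$. By (5) and (6),
$$\int_{B_1}|yz|\ge c\rho_0^dS(\rho_0)\ge c\rho_0^{d+1}J.$$
Since $\rho_0\ge cM^{-C_1}$, the lemma follows. ∎

The second result produces an approximate eigenfunction that avoids a large ball. Set
$$\theta=\frac{2-a}{4(\kappa+1)}.$$

**Proposition 3.3.** *Let $V\ge0$ be a trap of type $(a,b)$ with $a<2$, and let $\varepsilon\in(0,1)$. Let $L$ be large enough, and let $\lambda$ be given by Lemma 2.4 for the radius $4L$. Then there exist a real $q$ with $\|q\|_\infty\le\varepsilon$ and $y\in D$ with $\|y\|=1$ such that*
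$$\|(H_{V+q}-\lambda)y\|^2+\|y\|^2_{L^2(B_L)}\le\exp(-2L^\theta).$$

*Proof.* All functions in this proof are real. Let $K=\exp(L^\theta)$ and $T_q=H_{V+q}-\lambda$. Let $\chi$ and $\chi'$ be the indicator functions of $B_L$ and of $\mathbf R^d\setminus B_{4L}$. If the statement fails, then

$$\|y\|^2\le K^2\big(\|T_qy\|^2+\|\chi y\|^2\big)\qquad\text{for all }y\in D,\ \|q\|_\infty\le\varepsilon.\tag{7}$$

*Step 1: an almost optimal potential.* For $\|q\|_\infty\le\varepsilon$ define the leakage
$$m(q)=\inf\big\{\|T_qy\|^2+\|\chi y\|^2\ :\ y\in D,\ (1-\chi)T_qy=0,\ \|\chi'y\|=1\big\},$$
with $\inf\emptyset=+\infty$. By (7), $m(q)\ge K^{-2}$. The eigenfunction of Lemma 2.4 shows that $m(0)\le1$.

By (7) again, admissible functions on which the functional is bounded form a bounded set of $D$, uniformly in $q$. Since $D$ is compactly embedded in $L^2$, the infimum is attained when finite, and $m$ is lower semicontinuous.

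We apply Ekeland's principle [8] to $\log m$ on the closed $\varepsilon$-ball of $L^\infty$, starting from $0$, where $\log m$ exceeds its infimum by at most $2\log K$. It gives $q$ with $\|q\|_\infty\le\varepsilon/2$, $m(q)\le1$, and

$$\log m(q')\ge\log m(q)-\frac{4\log K}{\varepsilon}\|q'-q\|_\infty\qquad\text{whenever }\|q'\|_\infty\le\varepsilon.\tag{8}$$

From now on $T=T_q$, $m=m(q)$, $y$ is a minimizer, and $g=Ty=\chi g$.

*Step 2: the multiplier.* Define $\mathcal S:D\times L^2(B_L)\to L^2$ by $\mathcal S(w,h)=Tw-h$. Its range is closed because $T$ is Fredholm. A function orthogonal to the range lies in $\ker T$ and vanishes on $B_L$, so it is zero by (7). Thus $\mathcal S$ is onto.

The quadratic form
$$\mathcal E(w,h)=\|h\|^2+\|\chi w\|^2-m\|\chi'w\|^2$$
is nonnegative on $\ker\mathcal S$ and vanishes at $(y,g)$. Its differential at $(y,g)$ therefore vanishes on $\ker\mathcal S$. Hence there is $z\in L^2$ such that

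$$\langle g,h\rangle+\langle(\chi-m\chi')y,w\rangle=-\langle z,\mathcal S(w,h)\rangle\qquad\text{for all }(w,h).\tag{9}$$

Equivalently,
$$z\in D,\qquad Tz=(m\chi'-\chi)y,\qquad\chi z=g.$$
In particular $\|Tz\|^2+\|\chi z\|^2=m^2+m$. By (7), $\|y\|\le K$ and $\|z\|\le2K$.

*Step 3: the overlap of $y$ and $z$ is small.* Let $p=-\operatorname{sign}(yz)$. Using a bounded right inverse of $\mathcal S$ and a Neumann series, we find for small $t$ a pair $(w_t,h_t)$, continuous in $t$, such that
$$\mathcal S(w_t,h_t)+tpw_t=-py.$$
Then $(T+tp)(y+tw_t)=g+th_t$ is supported in $B_L$. So $y+tw_t$, once normalized, is admissible for $m(q+tp)$. By (9),
$$\mathcal E(y+tw_t,g+th_t)=2t\langle z,py\rangle+o(t).$$
It follows that $m(q+tp)\le m-2t\int|yz|+o(t)$ as $t\downarrow0$. Comparing with (8), we obtain

$$\int_{\mathbf R^d}|yz|\le\frac{2m\log K}{\varepsilon}.\tag{10}$$

*Step 4: the flux is large.* Let $\zeta$ be equal to $1$ on $B_{2L}$ and to $0$ outside $B_{3L}$, with $|\nabla\zeta|\le1/L$. Green's formula gives
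$$\int\nabla\zeta\cdot(y\nabla z-z\nabla y)=\int\zeta\,(y\,Tz-z\,Ty)=-\|\chi y\|^2-\|g\|^2=-m.$$
Hence

$$mL\le\int_{2L<|x|<3L}|y\nabla z-z\nabla y|.\tag{11}$$

In the shell $L<|x|<4L$, both $y$ and $z$ solve $\Delta f=(V+q-\lambda)f$, and $|V+q-\lambda|\le k^2$ with $k=CL^{a/2}$. Let $2L<|x|<3L$. By local elliptic estimates, $|y|$ and $|z|$ are at most $Ck^{d/2}K$ on $x+B_{1/k}$. Lemma 3.2, rescaled to this ball, yields
$$|y\nabla z-z\nabla y|(x)\le Ck^{d+1}\Big(M^\kappa\int_{x+B_{1/k}}|yz|+K^2e^{-M}\Big).$$
Take $M=5\log K$ and integrate in $x$. By (10) and (11),
$$mL\le C\varepsilon^{-1}k\,m\,(\log K)^{\kappa+1}+Ck^{d+1}L^dK^{-3}.$$
For large $L$, the last term is at most $K^{-2}\le m$. Dividing by $m$, we get
$$L-1\le C\varepsilon^{-1}L^{a/2+\theta(\kappa+1)}=C\varepsilon^{-1}L^{(2+a)/4}.$$
Since $a<2$, this is false for large $L$. ∎

*Proof of Theorem 3.1.* Let $P=ad(1/2+1/b)$ and $\sigma=\theta/(2P)$. Let $\mathcal G_n$ be the set of $V\in X(V_0)$ such that (4) holds for all normalized eigenfunctions associated with $\lambda_n(V)$.

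Each $\mathcal G_n$ is open. Indeed, if $V_j\to V$, any sequence of normalized eigenfunctions for $\lambda_n(V_j)$ has a subsequence converging in $L^2$ to an eigenfunction for $\lambda_n(V)$. It remains to show that $\bigcup_{n\ge n_0}\mathcal G_n$ is dense for every $n_0$.

Fix $V$ and $\varepsilon\in(0,1)$, and take $L,\lambda,q,y$ as in Proposition 3.3, with $K$ and $\chi$ as in its proof. To pass from $y$ to a true eigenfunction we look at eigenvalue velocities, in the spirit of [10]. For $s\in[0,\varepsilon]$ let
$$\mu_n(s)=\lambda_n(V+q+s\chi).$$
These functions are nondecreasing and Lipschitz.

Since $\|(H_{V+q+s\chi}-\lambda)y\|\le2/K$, for each $s$ there is an $n$ with $|\mu_n(s)-\lambda|\le2/K$. Such an $n$ satisfies $|\lambda_n(V)-\lambda|\le3$. By (3), it is at most $N_*=CL^P$. It also exceeds $n_0$ when $L$ is large, because $\lambda\to\infty$ with $L$.

One of these indices $n$ therefore satisfies $|\mu_n(s)-\lambda|\le2/K$ on an interval of length at least $\varepsilon/N_*$. It follows that $\mu_n'(s)\le4N_*/(\varepsilon K)$ on a set of positive measure.

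By analytic perturbation theory [11, Chapter VII], for all but finitely many $s$ the analytic eigenvalue branches through $\mu_n(s)$ coincide. For such $s$, we have $\mu_n'(s)=\|\chi\phi\|^2$ for every normalized eigenfunction $\phi$ associated with $\mu_n(s)$. We can thus choose $s$ so that all these eigenfunctions satisfy
$$\|\phi\|^2_{L^2(B_L)}\le C\varepsilon^{-1}L^P\exp(-L^\theta).$$
Since $n^\sigma\le CL^{\theta/2}$, the potential $V+q+s\chi$ belongs to $\mathcal G_n$ when $L$ is large. Its distance from $V$ is at most $2\varepsilon$, which proves density.

Finally, (4) implies $\|W\phi_n\|\le C\exp(-n^{\beta\sigma})$, and the bound on $\mathcal C_n$ follows from (2). ∎

## 4 The sharp growth of the cost in dimension one

Let $d=1$, $a>0$, and $X_a=|x|^a+L^\infty(\mathbf R,\mathbf R)$. Set
$$\gamma=\frac{2-a}{2+a}.$$
For $V\in X_a$ the eigenvalues are simple. By (3), $\lambda_n$ is comparable to $n^{2a/(2+a)}$, so the crossing time $\lambda_n^{1/a-1/2}$ is comparable to $n^\gamma$.

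**Theorem 4.1.** *Let $W$ be bounded and compactly supported, and let $U\supset[0,u_0]$ with $u_0>0$.*

*(i) If $a<2$, there is an open and dense subset of $X_a$, independent of $W$ and $U$, on which $\limsup_n n^{-\gamma}\log\mathcal C_n>0$.*

*(ii) Let $V\in X_a$ and assume that $(V,W)$ is fit for control. Then, for large $n$, $\mathcal C_n\le\exp(Cn^\gamma)$ if $a<2$, and $\mathcal C_n\le n^C$ if $a\ge2$.*

*In particular, if $a<2$ and $W$ is also nonzero and absolutely continuous, then for generic $V\in X_a$*
$$0<\limsup_{n\to\infty}n^{-\gamma}\log\mathcal C_n<\infty .$$

The last assertion follows from (i), (ii) and Theorem 2.3(i).

### 4.1 The lower bound holds on an open and dense set

We need a grating that survives further perturbations. We obtain it by combining Millionshchikov's rotation argument [14], a von Neumann–Wigner amplification [19], and the roughness of exponential dichotomies [6].

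Given a positive function $\omega$, we associate with a real function $y$ the vector $\mathbf y=(\sqrt\omega\,y,\,y'/\sqrt\omega)$ and the amplitude $r_y=|\mathbf y|$.

**Lemma 4.2.** *For every $Q>0$ and $\varepsilon\in(0,1)$ there exist $\delta\in(0,1)$ and $c,C,k_0>0$ with the following property. Let $\ell\ge k\ge k_0$, and assume that $k/2\le\omega\le k$, $|\omega'|\le1$ and $|v|\le Q$ on $[-\ell,\ell]$. Then there exists $q$, supported in $\{k\le|x|\le\ell\}$ and with $\|q\|_\infty\le\varepsilon$, such that, whenever $\|p\|_\infty\le\delta$, every real solution of $\phi''=(-\omega^2+v+q+p)\phi$ satisfies*
$$r_\phi(0)\le Ce^{-c\ell/k}\big(r_\phi(-\ell)+r_\phi(\ell)\big).$$

*Proof.* All constants depend only on $Q$ and $\varepsilon$. If $y''=(-\omega^2+w)y$ with $|w|\le Q+2$, then
$$\mathbf y'=\omega\begin{pmatrix}0&1\\-1&0\end{pmatrix}\mathbf y+\mathcal M\mathbf y,\qquad\mathcal M=\frac1\omega\begin{pmatrix}\omega'/2&0\\w&-\omega'/2\end{pmatrix}.$$
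The matrix $\mathcal M$ has zero trace and norm at most $C/k$. For $y\not\equiv0$, write $\mathbf y=r_y(\sin\vartheta,\cos\vartheta)$. Then $\vartheta'=\omega+O(1/k)$, and for large $k$

$$|(\log r_y)'|\le\frac Ck,\qquad\int_x^{x+k}\frac{y^2}{r_y^2}\ge c.\tag{12}$$

*Step 1: doubling the amplitude on a block.* Consider a block $[x_0,x_0+(\nu+3)k]$, with the integer $\nu$ to be chosen, and any Cauchy data of amplitude $1$ at $x_0$. We claim that a perturbation of size at most $\varepsilon$ makes the amplitude at least $2$ at the end of the block.

Let $y_0$ and $y_1$ have these data, with $w=v$ and $w=v+\eta\mathbf 1_{[x_0,x_0+k]}$ respectively, where $0<\eta\le\varepsilon$. On $[x_0,x_0+k]$, Gronwall's lemma gives $|\mathbf y_1-\mathbf y_0|\le C\eta$. For $x\ge x_0+k$, (12) then implies
$$(y_0y_1'-y_0'y_1)(x)=\eta\int_{x_0}^{x_0+k}y_0y_1\ge\eta(c-C\eta).$$
Fix $\eta$ so that the right-hand side is a positive number $c_1^2$. The Wronskian is at most $r_{y_0}r_{y_1}$. So one of the two solutions, which we call $y$, has amplitude at least $c_1$ at the end of the block. Note that $c_1$ does not depend on $\nu$.

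Let $\zeta$ vanish for $x\le x_0+k$ and at the end of the block, be equal to $1$ on $[x_0+2k,x_0+(\nu+2)k]$, and be affine in between. Set
$$h=\frac{\varepsilon\zeta}{3r_y^2},\qquad G(x)=\exp\int_{x_0}^xhy^2 .$$
The function $Gy$ solves the equation of $y$ with the additional potential
$$4hyy'+h'y^2+h^2y^4.$$
This potential vanishes on $[x_0,x_0+k]$. It is bounded by $2\varepsilon/3+C/k^2\le\varepsilon$, because $|yy'|\le r_y^2/2$ and $y^2\le2r_y^2/k$.

The function $Gy$ has the prescribed data at $x_0$. At the end of the block $G'=0$, so by (12) its amplitude is at least $c_1e^{c\varepsilon\nu}$. Choosing $\nu$ large proves the claim.

*Step 2: a uniformly growing solution.* Fill $[-\ell,-k]$ and $[k,\ell]$ with consecutive blocks. Put $q=0$ on the remainder, whose length is at most $Ck$. Start from any nonzero data at $-\ell$ and apply Step 1 on each block in turn. This defines $q$ and a solution $Y$ for $w=v+q$. By (12),

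$$r_Y(x)\le Ce^{-c(x'-x)/k}\,r_Y(x')\qquad\text{for }-\ell\le x\le x'\le\ell.\tag{13}$$

*Step 3: robustness.* Let $\xi_1$ and $\xi_2$ be the components of $\boldsymbol\phi$ along $\mathbf Y/r_Y$ and along its unit normal. In this moving frame the rotation cancels and the unperturbed system is triangular with zero trace. Thus
$$\Big|\xi_1'-\frac{r_Y'}{r_Y}\xi_1\Big|\le\frac Ck\big(|\xi_2|+\delta r_\phi\big),\qquad\Big|\xi_2'+\frac{r_Y'}{r_Y}\xi_2\Big|\le\frac Ck\,\delta r_\phi .$$
With $c$ as in (13), set $\|f\|_*=\sup_xe^{c(\ell-|x|)/(2k)}|f(x)|$. Integrate the second inequality forward from $-\ell$, and the first backward from $\ell$. By (13),
$$\|\xi_2\|_*\le Cr_\phi(-\ell)+C\delta\|r_\phi\|_*,\qquad\|\xi_1\|_*\le Cr_\phi(\ell)+C\|\xi_2\|_*+C\delta\|r_\phi\|_* .$$
For small $\delta$ these give $\|r_\phi\|_*\le C(r_\phi(-\ell)+r_\phi(\ell))$. Evaluating at $x=0$ concludes the proof. ∎

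*Proof of Theorem 4.1(i).* Fix $V\in X_a$ and $\varepsilon\in(0,1)$. Let $\langle x\rangle=(1+x^2)^{1/2}$ and $Q=\|V-\langle x\rangle^a\|_\infty+1$, and let $\delta$ be given by Lemma 4.2.

For large $L$, Lemma 2.4 gives an eigenpair $(\lambda,\phi)$ with $L^a/3\le\lambda\le CL^a$. Set
$$k=\sqrt\lambda,\qquad\ell=8^{-1/a}L<L/2,\qquad\omega=(\lambda-\langle x\rangle^a)^{1/2}.$$
Since $a<2$, we have $\ell/k\to\infty$ as $L\to\infty$, and $\omega$ satisfies the assumptions of Lemma 4.2 for large $L$.

Cut $\phi$ off smoothly between $|x|=L/2$ and $|x|=L$, and again very far away. After normalization we obtain a unit vector $f\in D$, supported in $\{L/2\le|x|\le R\}$ for some $R$, such that
$$\|(H_V-\lambda)f\|\le Ck/L.$$
The right-hand side tends to $0$ as $L\to\infty$.

Perform this construction along a sequence $L^{(j)}\to\infty$ growing so fast that $k^{(j+1)}>R^{(j)}$. Let $q^{(j)}$ be given by Lemma 4.2 with
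$$v=V-\langle x\rangle^a+q^{(1)}+\dots+q^{(j-1)}.$$
The supports of all the $q^{(j)}$ and $f^{(j)}$ are pairwise disjoint. In particular $|v|\le Q$ at each stage, and $\tilde V=V+\sum_jq^{(j)}$ is within $\varepsilon$ of $V$.

Let $\|V'-\tilde V\|_\infty<\delta/4$ and let $j$ be large. We drop the superscript $(j)$. Testing with $f$ shows that $H_{V'}$ has an eigenvalue $\lambda_n(V')$ within $\delta/2$ of $\lambda$. On $[-\ell,\ell]$, its eigenfunction $\phi_n$ solves the equation of Lemma 4.2 with
$$p=V'-\tilde V+\lambda-\lambda_n(V'),\qquad|p|\le\delta.$$
Since $\|\phi_n'\|\le Ck$, we have $\int_{-\ell}^{\ell}r_{\phi_n}^2\le Ck$. By (12), $r_{\phi_n}\le C$ on $[-\ell,\ell]$. Lemma 4.2 and (12) now give
$$\|\phi_n\|_{L^2(-k,k)}\le Cr_{\phi_n}(0)\le Ce^{-c\ell/k}.$$
Here $\ell/k$ is comparable to $n^\gamma$, and $n\to\infty$ with $j$. By (2), $\limsup_nn^{-\gamma}\log\mathcal C_n>0$ for every $V'$ in the open ball of radius $\delta/4$ around $\tilde V$. The union of these balls, as $V$ and $\varepsilon$ vary, is open and dense. ∎

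### 4.2 The upper bound holds for every pair that is fit for control

For large $n$ let
$$\alpha_n=\big(\phi_n(0)^2+\phi_n'(0)^2/\lambda_n\big)^{1/2}.$$

**Lemma 4.3.** *Let $V\in X_a$, and let $W\ne0$ be bounded and compactly supported. For large $n$:*

*(a) $\alpha_n\ge n^{-C}\exp(-Cn^\gamma)$;*

*(b) there exists $j<n$ such that $|\langle\phi_j,W\phi_n\rangle|\ge c\,\alpha_n/\sqrt n$.*

*Proof.* Write $\lambda=\lambda_n=k^2$, $\phi=\phi_n$ and $Q=\|V-|x|^a\|_\infty$.

(a) Let $x_*=(\lambda+Q+1)^{1/a}$. We have $V-\lambda\ge1$ for $|x|\ge x_*$, and $V-\lambda\ge-\lambda-Q$ everywhere. Since $\int(V-\lambda)\phi^2\le0$, it follows that

$$\int_{-x_*}^{x_*}\phi^2\ge\frac1{\lambda+Q+1}.\tag{14}$$

On $[0,x_*]$ let $F=\lambda+Q+2-x^a\ge1$ and $E=(\phi')^2+F\phi^2$. Then
$$E'=F'\phi^2+2(F+V-\lambda)\phi\phi'\le(2Q+2)E/\sqrt F,$$
and $\int_0^{x_*}F^{-1/2}\le C\lambda^{1/a-1/2}$. Hence
$$\phi^2\le E\le C\lambda\alpha_n^2\exp(Cn^\gamma)\quad\text{on }[0,x_*].$$
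The same bound holds on $[-x_*,0]$. Together with (14), it proves (a).

(b) On the support of $W$, variation of constants gives $\phi/\alpha_n=\cos(kx+\vartheta_n)+O(1/k)$ for some phase $\vartheta_n$. Let $f_n=W\cos(kx+\vartheta_n)$, and let $\mathfrak m_n$ be the spectral measure of $A_n=(H_V-\lambda)/(2k)$ associated with $f_n$.

For $f\in C_c^\infty$ and fixed $t$, Duhamel's formula shows that
$$\big\|e^{-itA_n}(fe^{\pm ikx})-f(\cdot\mp t)e^{\pm ikx}\big\|=O(1/k).$$
By density, the left-hand side tends to $0$ for every $f\in L^2$. Taking $f=W$ and using the Riemann–Lebesgue lemma for the cross terms, we find
$$\langle f_n,e^{-itA_n}f_n\rangle\longrightarrow\frac12\int W(x)W(x-t)\,dx .$$
The limit is the Fourier transform of an even, absolutely continuous measure of mass $\|W\|^2/2$. By Lévy's continuity theorem, $\mathfrak m_n((-\infty,0))\to\|W\|^2/4$. Therefore, for large $n$,
$$\sum_{j<n}\langle\phi_j,W\phi_n\rangle^2\ge\alpha_n^2\|W\|^2/8,$$
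which proves (b). ∎

*Proof of Theorem 4.1(ii).* Let Lemma 4.3 hold for $n>n_0$. Starting from $n$ and applying part (b) repeatedly, we obtain a decreasing chain of coupled levels that ends at an index not exceeding $n_0$. By connectedness, each of these finitely many indices is joined to $1$ by a fixed chain.

Concatenate the controls given by Theorem 2.3(ii) along the resulting chain from $1$ to $n$. The errors add up by unitarity and can be made arbitrarily small. Hence

$$\mathcal C_n\le C+C\sum_{n_0<j\le n}\frac{\sqrt j}{\alpha_j}.\tag{15}$$

We conclude by Lemma 4.3(a), noting that $\gamma\le0$ when $a\ge2$. ∎

**Remark 4.4.** Polynomial cost does occur for $a<2$. Let $W\neq0$ be absolutely continuous and compactly supported in $(-R,R)$. Consider $V=|x|^a+v$ with $v\in L^\infty(-R,R)$, extended by zero.

The function $(\phi_n')^2+(\lambda_n-|x|^a)\phi_n^2$ is at most $C\lambda_n\alpha_n^2$ at $|x|=R$, and it decreases in $|x|$ afterwards. It thus bounds $(\phi_n')^2$ up to the turning points $|x|=\lambda_n^{1/a}$. Beyond them $\phi_n^2$ is convex and integrable, hence decreasing in $|x|$. So $\|\phi_n\|_\infty\le n^C\alpha_n$, and (14) gives $\alpha_n\ge n^{-C}$. By (15), the cost is polynomial whenever $(V,W)$ is fit for control.

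Fitness holds for generic $v\in L^\infty(-R,R)$, by the argument of [13]. It consists of countably many open conditions: the nonvanishing of a given rational combination of gaps, and the existence of a chain from $1$ to a given level. By [13, Proposition 3.2 and Lemmas 3.3, 4.1], each of them holds for some potential that equals $|x|^a+t$ outside a subinterval of $(-R,R)$, with $t$ large. Subtracting $t$, we see that it holds for some $v$. Since the eigenvalues are simple, the eigenpairs are analytic along lines in $L^\infty(-R,R)$, and each condition therefore holds on a dense set.

## 5 Conclusion

For subquadratic traps of power growth and localized controls, the generic controllability theorem of [13] has no version with polynomial cost or, for bounded controls, polynomial time. In dimension one, for the traps $|x|^a+L^\infty$ and compactly supported $W$, we found the exact exponent of the generic $L^1$ cost and the exact threshold $a=2$.

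Several questions remain. For $d\ge2$ we do not claim that the exponent $\sigma$ is optimal. We also do not know whether the slow potentials contain an open and dense set, or what happens for $a\ge2$. Our upper bounds concern the $L^1$ norm only, and an upper bound on the time would require quantitative non-resonance. Finally, the lower bounds use the decay of $W$ and say nothing about dipolar controls.
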